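# Optimality of Adversarial Negative Sampling via Conditional Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative sampling trains a classifier over many classes by teaching it to tell observed labels from artificial ones. Bamler & Mandt (2020) showed that, in the nonparametric limit, the signal-to-noise ratio of the stochastic gradient is largest when the artificial labels follow the data distribution. Their proof derives the covariance matrix of the gradient, multiplies it by the inverse Hessian, and bounds the trace with Jensen's inequality. In this paper, we give a short scalar proof that needs none of these three steps. It rests on two observations: (i) each gradient component, divided by its curvature, is a difference of two normalized indicators, so that the noise can be read off from two conditional means; and (ii) these means add up to a constant plus the advantage of the trained discriminator over a coin flip. We recover the full result, including the uniqueness of the optimum and the exact ratio for every noise distribution.

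## 1 Introduction

When a classification problem has a very large number $C$ of classes, normalizing a softmax in every training step is too costly. Negative sampling (Mikolov et al., 2013) avoids the normalization. Each step contrasts one label from the data distribution $p_{\mathcal D}$ with one label from a noise distribution $p_{\mathrm n}$, which the user is free to choose.

The main theorem of Bamler & Mandt (2020, Theorem 2) identifies the choice with the best gradient signal. It is the 'adversarial' choice $p_{\mathrm n}=p_{\mathcal D}$, for which the two kinds of labels cannot be told apart. Most of the work in their proof goes into the covariance of the stochastic gradient, which is found by multiplying out pairs of gradient components and averaging term by term.

Here, we show that no such expansion is necessary. Multiplying a random variable by $\mathbf 1_E/\Pr(E)$ and averaging is the same as conditioning on the event $E$. The gradient divided by the curvature turns out to be a difference of two such factors. The quadratic quantity that defines the noise is therefore a difference of two conditional means, and both can be written down by inspection.

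The paper has two main parts:

1. We fix the setting and write the stochastic gradient in terms of two events (Section 2).
2. We locate the minimum of the loss and prove that adversarial noise is the unique maximizer of the signal-to-noise ratio (Section 3). The theorems are those of Bamler & Mandt, and our contribution is the proof of the second one. No outside result about negative sampling is used.

Section 4 compares the proof with earlier derivations, and Section 5 concludes.

## 2 Negative Sampling in the Nonparametric Limit

**Data and Noise (Notation).** Let $\mathcal X$ be the finite set of inputs that occur in a training set of size $N$, and let $\mathcal Y$ be a set of $C\ge2$ labels. A training step draws $(X,Y)\sim p_{\mathcal D}$ and a negative label $Y'\sim p_{\mathrm n}(\cdot|X)$, where $Y$ and $Y'$ are independent given $X$.

We take all $p_{\mathcal D}(y|x)$ and $p_{\mathrm n}(y|x)$ to be positive. The original theorem assumes this implicitly, since it refers to a finite minimizer with an invertible Hessian. Appendix A.1 extends the result to vanishing probabilities.

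**Loss Function.** In the nonparametric limit, the model has one free score $\xi_{x,y}\in\mathbb R$ for each input and label. With $\sigma(z)=1/(1+e^{-z})$, the stochastic loss and its mean are

$$
\hat\ell(\xi)=-N\big[\log\sigma(\xi_{X,Y})+\log\sigma(-\xi_{X,Y'})\big],
\qquad \ell(\xi)=\mathbb E\big[\hat\ell(\xi)\big]. \tag{1}
$$

For $N$ equally likely inputs, these are Eqs. A7 and A1 of Bamler & Mandt (2020). We allow any positive input probabilities, so inputs may repeat in the training set.

**Gradient.** For a pair $(x,y)$, we abbreviate

$$
p=p_{\mathcal D}(y|x),\qquad q=p_{\mathrm n}(y|x),\qquad s=\sigma(\xi_{x,y}),
$$

and we keep these abbreviations under sums over $x$ and $y$. Let $P=\{X=x,\,Y=y\}$ and $Q=\{X=x,\,Y'=y\}$ be the events that the pair is drawn as the positive and as the negative sample. Since $\sigma'=\sigma(1-\sigma)$, the gradients $\hat g=\nabla\hat\ell$ and $g=\nabla\ell=\mathbb E[\hat g]$ have components

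$$
\hat g_{x,y}=N\big[s\,\mathbf 1_Q-(1-s)\,\mathbf 1_P\big], \tag{2}
$$

$$
g_{x,y}=N\big[\big(\Pr(P)+\Pr(Q)\big)\,s-\Pr(P)\big]. \tag{3}
$$

## 3 Theoretical Aspects

Theorem 1 records the well-known minimizer of the loss, and Theorem 2 is the main result. The proof of Theorem 2 uses only Eqs. 2–4.

**Theorem 1.** *The loss $\ell$ has a unique minimizer $\xi^*$, at which*

$$
s=\frac{\Pr(P)}{\Pr(P)+\Pr(Q)}=\frac{p}{p+q}\qquad\text{for all }(x,y). \tag{4}
$$

*In particular, the softmax of the corrected scores $\xi^*_{x,y}+\log p_{\mathrm n}(y|x)$ is $p_{\mathcal D}(y|x)$.*

*Proof.* The loss is a sum of functions of one score each. Each has a strictly increasing derivative, given by Eq. 3, which vanishes exactly when Eq. 4 holds. Eq. 4 is equivalent to $\xi^*_{x,y}+\log q=\log p$. ∎

**Signal-to-Noise Ratio.** Let $H$ be the Hessian of $\ell$. Bamler & Mandt (2020, Eq. 12) measure the quality of the stochastic gradient by

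$$
\bar\eta=\frac{1}{\operatorname{Tr}\big[\operatorname{Cov}[\hat g,\hat g]\,H^{-1}\big]}, \tag{5}
$$

with both matrices evaluated at $\xi^*$. Using the scores as parameters loses no generality. A change of parameters with invertible Jacobian $J$ replaces each of the two matrices $M$ by $J^\top MJ$, which leaves the trace unchanged.

**Theorem 2.** *In the nonparametric limit,*

$$
\frac1{\bar\eta}=N\sum_{x\in\mathcal X}\bigg[C-1+\frac12\sum_{y\in\mathcal Y}\frac{\big(p_{\mathcal D}(y|x)-p_{\mathrm n}(y|x)\big)^2}{p_{\mathcal D}(y|x)+p_{\mathrm n}(y|x)}\bigg]. \tag{6}
$$

*Hence $\bar\eta$ is maximal if and only if $p_{\mathrm n}=p_{\mathcal D}$.*

*Proof.* By Eq. 3, $H$ is diagonal with entries $h_{x,y}=N\big(\Pr(P)+\Pr(Q)\big)s(1-s)$. Since $\hat g$ has mean zero at the minimum, $1/\bar\eta=\sum_{x,y}\mathbb E[\hat g_{x,y}^2]/h_{x,y}$.

By Eq. 4, $h_{x,y}$ equals both $Ns\Pr(Q)$ and $N(1-s)\Pr(P)$. Dividing Eq. 2 by $h_{x,y}$ therefore gives

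$$
\frac{\hat g_{x,y}}{h_{x,y}}=\frac{\mathbf 1_Q}{\Pr(Q)}-\frac{\mathbf 1_P}{\Pr(P)}. \tag{7}
$$

Multiply by $\hat g_{x,y}$ and average. The result is a difference of two conditional means, which we read off from Eq. 2 using $\Pr(P|Q)=p$ and $\Pr(Q|P)=q$:

$$
\begin{aligned}
\frac{\mathbb E[\hat g_{x,y}^2]}{h_{x,y}}
&=\mathbb E[\hat g_{x,y}\,|\,Q]-\mathbb E[\hat g_{x,y}\,|\,P]\\
&=N\big[s-(1-s)p\big]-N\big[sq-(1-s)\big]
=N\big[1-p+(p-q)s\big].
\end{aligned} \tag{8}
$$

The sum over $y$ is $N\big[C-1+\sum_y(p-q)s\big]$. Because $\sum_y(p-q)=0$, we may replace $s$ in this sum by $s-\frac12=\frac{p-q}{2(p+q)}$. Summing over $x$ gives Eq. 6. ∎

**Why the Optimum Is Adversarial.** The only term that depends on the noise distribution is

$$
\sum_y(p-q)s=\mathbb E\big[\sigma(\xi^*_{x,Y})-\sigma(\xi^*_{x,Y'})\,\big|\,X=x\big].
$$

Consider a discriminator that accepts a label with probability $s$. This term is its *advantage*: its acceptance rate on true labels minus its acceptance rate on artificial ones. Each input thus contributes $N(C-1+\text{advantage})$ to $1/\bar\eta$. The trained discriminator has $s>\frac12$ exactly where $p>q$, so it beats a coin flip unless the two distributions agree.

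## 4 Related Work

**The Original Proof.** We share with Bamler & Mandt (2020) the use of scores as coordinates, the minimizer, and the diagonal Hessian. From there, their Appendix A.1 expands the product of two gradient components, averages it, and simplifies the result to a block diagonal matrix whose blocks are diagonal minus rank one. They multiply by $H^{-1}$ to obtain

$$
\frac1{\bar\eta}=N\sum_x\Big[C-2\sum_y\frac{pq}{p+q}\Big].
$$

Finally, they rewrite the inner sum as the mean of a concave function of $p/q$ and apply Jensen's inequality with its equality case.

Our Eq. 6 agrees with their formula because $\frac{2pq}{p+q}=\frac{p+q}{2}-\frac{(p-q)^2}{2(p+q)}$, so the value of the trace is not new. The simplification is that Eqs. 7 and 8 replace the whole covariance calculation. Not even the square of a single gradient component is expanded, and the only inequality left is that squares are nonnegative.

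**Noise Contrastive Estimation.** The same two matrices govern the asymptotic variance of noise contrastive estimation (Gutmann & Hyvärinen, 2012; Ma & Collins, 2018). Yang et al. (2020) compute both for negative sampling with free scores. The shortest earlier evaluation of the trace that we know is Lemma 3 of Matsuda et al. (2021), which was derived for model selection and covers general well-specified unconditional models. It can be turned into a proof of Theorem 2 by applying it to each input and then bounding the resulting overlap integral. All of these derivations first establish that the covariance is the Hessian minus a low-rank correction, a structure familiar from case-control studies (Prentice & Pyke, 1979). Our proof does without this identity.

Chehab et al. (2022) find that the data distribution is generally not the best noise for estimating a parametric model. They minimize estimation error rather than the trace in Eq. 5, so their result does not conflict with Theorem 2.

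**Classical Ingredients.** Eq. 4 is the usual optimal discriminator (Gutmann & Hyvärinen, 2012; Goodfellow et al., 2014). Up to sign, Eq. 7 is the influence function (Hampel, 1974) of the log ratio $\log\Pr(P)-\log\Pr(Q)$. Writing a trace like the one in Eq. 5 as the mean product of an influence function and a gradient is standard in the theory of information criteria (Konishi & Kitagawa, 1996). What we add is the observation that, for negative sampling, this product is evaluated by conditioning. The sum over $y$ in Eq. 6 is known as the triangular discrimination (Topsøe, 2000).

## 5 Conclusions

We gave an elementary proof that adversarial negative samples uniquely maximize the signal-to-noise ratio in the nonparametric limit. Dividing the gradient by the curvature before averaging reduces the noise in each coordinate to two conditional means. Their sum shows that making the gradient less noisy and making the discriminator less successful are the same optimization problem.

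## Appendix

### A.1 Labels With Probability Zero

This appendix is not needed for Theorem 2. If some $p$ or $q$ vanishes, the corresponding score either has no finite optimum or does not enter the loss, so Eq. 5 is undefined as written. There are two natural ways to extend it, and $p_{\mathrm n}=p_{\mathcal D}$ remains the unique optimum under both. We set $(p-q)^2/(p+q)=0$ when $p=q=0$.

**Extension by Continuity.** Since $0\le(p-q)^2/(p+q)\le p+q$, the right-hand side of Eq. 6 is continuous on all pairs of distributions. Its sum over $y$ still vanishes only if $p=q$ for every label.

**Restriction to the Support.** Alternatively, let $S_x=\{y:p_{\mathcal D}(y|x)>0\}$, assume that $q>0$ on $S_x$, and keep only the scores with $y\in S_x$ as parameters. Eq. 8 holds unchanged for these scores. Setting $s=0$ outside $S_x$, the sum of Eq. 8 over $y\in S_x$ is

$$
N\Big[|S_x|-1+\sum_{y\in\mathcal Y}(p-q)s\Big].
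$$

Replacing $s$ by $s-\frac12$ as before gives Eq. 6 with $|S_x|$ in place of $C$. The sets $S_x$ do not depend on $p_{\mathrm n}$, so the conclusion follows. If every $S_x$ is a single label, the optimal trace is zero, which we read as $\bar\eta=\infty$.
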